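# Agreement Characterizes Exponentially Unbreakable Text Watermarks When the Prompt Is Hidden

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which tasks admit exponentially unbreakable text watermarks against computationally unbounded erasers that do not see the prompt. The answer is given by a game. One player sees the prompt, the other sees an adversarially chosen correct answer, and they must name the same correct answer without communicating. Let $e^{-\sigma}$ be the value of this game, and let $n$ be the logarithm of the number of texts. For every finite task with a pass/fail loss, we construct a watermark, MODEMARK, that always answers correctly and has false positive rate $e^{-\Omega(\sigma)}$. An eraser finds a correct undetected text with probability at most $O(n^2)e^{-\Omega(\sigma^2/n)}$, even if it knows the key. Conversely, a single keyless eraser defeats every watermark of false positive rate $\delta$ with probability at least $e^{-\sigma}-\delta$. Hence both error probabilities can be made $e^{-\Omega(n)}$ if and only if $\sigma=\Omega(n)$, and at this level a secret key is never needed. We prove that the exponent $\sigma^2/n$ is optimal in the worst case, up to a constant. The bounds extend to real-valued losses at a stated cost in quality. Our results are information-theoretic, and the construction is not efficient in general.

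## 1 Introduction

Texts written by large language models (LLMs) are copied and rewritten by people who wish to hide their origin. A watermark helps against them only if removing it spoils the text. Watermarks with provable robustness withstand a prescribed class of changes, such as a bounded number of edits (Kuditipudi et al., 2024; Christ & Gunn, 2024). A malicious user, however, may make any change that leaves a good answer.

Sato et al. (2023) proved that a watermark can be erased whenever it stays close to the original text in a metric for which the loss is Lipschitz. They also exhibited an exception with two prompts and three texts. There, the watermarked text answers both prompts, and the eraser cannot tell which one was asked. They suggested that unbreakable watermarks should be sought in tasks with multimodal losses, and they left open which tasks qualify and how to exploit them. Later impossibility theorems give other sufficient conditions for erasure (Zhang et al., 2024; Francati et al., 2025). To our knowledge, no necessary and sufficient condition has been published for general tasks.

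There are two difficulties. First, a large number of different answers is not enough, because a single answer that suits every prompt defeats every watermark that rarely flags any fixed text. Second, the loss may accept texts that the LLM would never write. The eraser can move to any of them, while the validator, who does not know the prompt either, cannot flag them all.

We overcome the first difficulty by measuring multimodality with an agreement game. We overcome the second by letting the watermark anticipate the eraser. A convex program with $L^p$ constraints rewrites the answer before it is marked. Its optimality conditions then control every possible output of the eraser at once.

Our contributions concern finite tasks and erasers that do not see the prompt.

- We propose MODEMARK, which turns a small agreement value into a watermark that withstands unbounded erasers who know the key (Theorem 3.3). We assume no metric, no product structure, and no relation between the loss and a given LLM.
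- We prove a converse (Theorem 3.5). For pass/fail tasks, it follows that exponentially unbreakable watermarks exist exactly when the agreement value is exponentially small, whether the key is secret or public (Corollary 3.6).
- For repeated pass/fail tasks, with false positives controlled on every text, we reduce this condition to a simple combinatorial test (Corollary 3.7).
- We prove that the quadratic exponent of MODEMARK cannot be improved in general, even with a secret key (Theorem 3.8).

## 2 Problem Setting

Let $\mathcal C$ and $\mathcal X$ be finite sets of prompts and texts, and let $n=\log|\mathcal X|\ge1$. Logarithms are natural. For texts of a fixed length, $n$ is proportional to that length.

A *task* consists of a random prompt $C$ with full support and a loss $\mathcal L\colon\mathcal X\times\mathcal C\to[0,\infty]$. It is *pass/fail* if $\mathcal L\in\{0,\infty\}$, and we then call $x$ *correct* for $c$ if $\mathcal L(x,c)=0$. We fix $D<\infty$ such that every prompt has a text of loss at most $D$.

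False positives are measured against a nonempty compact convex set $\mathcal N$ of distributions of natural texts. Two choices are standard. Sato et al. (2023) use the single distribution of the unwatermarked LLM. The set $\mathcal N_{\rm all}$ of all distributions protects every fixed text, as in Christ et al. (2024a). The abstract is stated for $\mathcal N_{\rm all}$.

A *watermark* consists of a random key $K$ independent of $C$, a possibly randomized generator $X_K=g(C,K)$, and a function $\mathtt{Detect}(x,K)$. It has *loss* $D$ if $\mathcal L(X_K,C)\le D$ almost surely. It has *false positive rate* $\delta$ if
$$\Pr[\mathtt{Detect}(Z,K)=\mathtt{True}]\le\delta$$
whenever $Z$ is independent of $K$ and its law is in $\mathcal N$.

An *eraser* is any randomized function that maps $X_K$ to a text $Z$. It knows the task and the scheme, and its running time is unrestricted. A *keyed eraser* also receives $K$. An eraser *wins with slack* $\Delta$ if
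$$\mathtt{Detect}(Z,K)=\mathtt{False}\quad\text{and}\quad\mathcal L(Z,C)\le\mathcal L(X_K,C)+\Delta .$$
The identity map is an eraser, so a bound on the winning probability also bounds the false negative rate. For pass/fail tasks, the finite numbers $D$ and $\Delta$ play no role: the watermark must be correct, and the eraser must be correct and undetected.

## 3 Proposed Method

We first define the measure of multimodality. We then build watermarks from it and show that the measure cannot be avoided.

### 3.1 Measuring Multimodality (Agreement Game)

A *policy* is a conditional distribution $P(x\mid c)$ supported on pairs with $\mathcal L(x,c)\le D$. Draw $X\sim P(\cdot\mid C)$. The first player sees $C$ and outputs $F(C)\in\mathcal X\cup\{\bot\}$, where $\bot$ means abstention. The second player sees $X$ and outputs $h(X)\in\mathcal X$. Given a finite $\varepsilon>0$, the players *agree* if
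$$F(C)=h(X)\quad\text{and}\quad\mathcal L(h(X),C)\le\mathcal L(X,C)+\varepsilon .$$

A *strategy* is a random pair $(F,h)$ independent of $(C,X)$. It is *natural* if some $\mu\in\mathcal N$ satisfies $\Pr[F(C)=z]\le\mu(z)$ for all texts $z$. Under $\mathcal N_{\rm all}$, every strategy is natural. The *agreement value* is
$$\omega=\omega(D,\varepsilon)\stackrel{\rm def}{=}\max_{\text{natural strategies}}\ \min_{\text{policies}}\ \Pr[\text{the players agree}].$$
This definition involves neither keys nor detectors. We regard $\log(1/\omega)$ as the multimodality of the task.

**Example (a common answer).** If one text is correct for all prompts, then $\omega=1$ under $\mathcal N_{\rm all}$, however many other answers exist.

**Example (Sato et al., 2023).** There are two equally likely prompts. The text $x_i$ is correct only for $c_i$ ($i=1,2$), and $x_3$ is correct for both. If natural text is uniform on $\{x_1,x_2\}$, then $\omega=1/2$. The first player may not name $x_3$, so the second player must guess the prompt upon seeing $x_3$.

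**Example (points and lines).** The prompt is a uniform point of the plane $\mathbb F_Q^2$, and the correct answers are the lines through it. Let $X$ be a uniform correct line. A line $h(X)\ne X$ contains $C$ with conditional probability at most $1/Q$. Moreover, $\Pr[F(C)=X]\le1/(Q+1)$. Thus $\omega\le2/Q$.

We use the following standard form of correlated sampling (Kleinberg & Tardos, 2002; Li & Anantharam, 2021). Let $(\xi_w)_{w\in\mathcal X}$ be independent exponential variables of mean one. For a nonzero subprobability vector $a$ on $\mathcal X$, let $\mathrm{sel}(a)=\arg\min_w\xi_w/a(w)$, and let $\mathrm{sel}(0)=\bot$. If $a$ is a probability vector, then $\mathrm{sel}(a)\sim a$, and the minimum is exponential with mean one.

**Proposition 3.1.** *For subprobability vectors $a,b$ and every text $w$,*
$$\Pr[\mathrm{sel}(a)=\mathrm{sel}(b)=w]\ge\tfrac12\min\{a(w),b(w)\}.$$

*Proof.* Assume $a(w),b(w)>0$, and put $t_v=\max\{a(v)/a(w),\,b(v)/b(w)\}$. The event says that $\xi_v>t_v\xi_w$ for all $v\ne w$. Its probability is $1/\sum_vt_v$, and $\sum_vt_v\le1/a(w)+1/b(w)$. ∎

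### 3.2 Unbreakable Watermark (Modemark)

**Theorem 3.2 (Possibility Theorem, Informal).** *If agreement is hard enough, there is a watermark that an eraser without the prompt can rarely remove without harming the text, even when the key is published.*

The precise statement is the following.

**Theorem 3.3 (Possibility Theorem, Formal).** *Take any task and any $\mathcal N$. Suppose that $\omega(D,\varepsilon)\le e^{-\sigma}$ with $0<\sigma\le n$. Put*
$$\gamma=\exp\Big(-\frac{\sigma^2}{64n}\Big),\qquad\Delta=\frac{\varepsilon\sigma}{32n}.$$
*Then there is a watermark with loss $D+\varepsilon$ and false positive rate $2e^{-\sigma/8}$ such that*

1. *every keyed eraser wins with slack $\Delta$ with probability at most $13n^2\gamma$, and*
2. *every eraser without the key wins with slack $\Delta$ with probability at most $\gamma+8ne^{-\sigma/8}$.*

We describe the watermark here and analyze it in Appendix A. Set
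$$s=\sigma/8,\qquad p=n/s\ge8,\qquad\beta=4s/\varepsilon,\qquad\Lambda=e^{5s/2}.$$
Then $\gamma=e^{-s/p}=e^{-\beta\Delta}$.

**Step 1: Draft.** By duality (Lemma A.1), there are a policy $P$ and a set $B\subset\mathcal X$ such that natural texts rarely lie in $B$, and agreement outside $B$ is hard under $P$. We call $X\sim P(\cdot\mid C)$ the *draft*. Below, $(c,x)$ ranges over the support of $(C,X)$.

**Step 2: Reweight.** For a text $z$ and positive weights $\lambda(c,x)$, define
$$\kappa_z(c,x)=e^{-\beta(\mathcal L(z,c)-\mathcal L(x,c))_+},\qquad\psi_z(x)=\mathbb E[\lambda(C,X)\kappa_z(C,X)\mid X=x].$$
Thus $\psi_z(x)$ measures how well $z$ can replace the draft $x$. Choose $\lambda$ to solve
$$\text{maximize }\ \mathbb E\log\lambda(C,X)\quad\text{subject to}\quad\lambda\le\Lambda,\quad\mathbb E[\psi_z(X)^p]\le1\ \text{ for all }z\notin B.\tag{1}$$
Each text $z\notin B$ now defines a subprobability measure on drafts,
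$$\rho_z(x)=\Pr[X=x]\,\psi_z(x)^p.$$

**Step 3: Rewrite.** The Lagrange multipliers $\nu(w)$ of (1) define a random *rewrite* $W\in(\mathcal X\setminus B)\cup\{\bot\}$ by
$$\Pr[W=w\mid C=c,X=x]=\nu(w)\,\lambda(c,x)\,\kappa_w(c,x)\,\psi_w(x)^{p-1}.\tag{2}$$
The remaining probability goes to $\bot$. Lemma A.2 shows that this is well defined. For texts $w$, put
$$a_c(w)=\Pr[W=w\mid C=c,\,W\ne\bot],\qquad b_x(w)=\Pr[W=w\mid X=x],$$
with $a_c=0$ if the conditioning event is null.

**Step 4: Mark and detect.** The key is $K=(\xi_w)_{w\in\mathcal X}$. Given $c$, the generator draws $(X',W')$ from the law of $(X,W)$ given $C=c$, using private randomness. It outputs $\mathrm{sel}(a_c)$ if $W'\neq\bot$ and this text has loss at most $D+\varepsilon$. Otherwise it outputs $X'$.

The key also defines a set of *green drafts*,
$$T_K=\{x:\ \xi_w\le e^{-3s}b_x(w)\text{ for some text }w\}.$$
The validator flags $z$ if $z\in B$ or $\rho_z(T_K)\ge e^{-2s}$.

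The exponent $p$ balances two needs. A large $p$ keeps the rewrite predictable from the draft, at a cost of order $n/p$ in the exponent. Hardness of agreement then forces the rewrite to be unpredictable from the prompt, which leaves room for the key. A small $p$ makes every good replacement of the rewrite inherit much green mass. Balancing the two gives the exponent $\sigma^2/n$.

### 3.3 Watermarks for Validators Who Know the Prompt

Some definitions give the prompt to the validator (Zhang et al., 2024). We call a function $\mathtt{Detect}(z,c,K)$ an *informed validator*, and we require its false positive rate to hold for every fixed pair $(z,c)$. With an informed validator and a secret key, the quadratic loss disappears.

**Proposition 3.4.** *Let $\mathcal N=\mathcal N_{\rm all}$ and $0<\delta\le1$. There is a watermark with an informed validator, loss $D$, and false positive rate $\delta$, against which every eraser without the key wins with slack $\varepsilon$ with probability at most $2\omega/\delta$.*

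*Proof.* A watermark can be viewed as a distribution over finitely many pairs of a deterministic generator and a detector. The requirements on its loss and false positive rate are linear. By the minimax theorem, it suffices to defeat one fixed eraser $e(z\mid x)$. The same theorem gives a policy $P$ under which every strategy agrees with probability at most $\omega$.

Let the key contain an independent $x_c\sim P(\cdot\mid c)$ for each $c$, and output $x_C$. Put $\bar e(z\mid c)=\sum_xP(x\mid c)e(z\mid x)$. Flag $(z,c)$ if $e(z\mid x_c)>\bar e(z\mid c)/\delta$. Markov's inequality bounds the false positive rate by $\delta$.

An unflagged $z$ satisfies $e\le\min\{e,\bar e\}/\delta$. Hence the eraser wins with probability at most
$$\frac1\delta\,\mathbb E\sum_z\min\{e(z\mid X),\bar e(z\mid C)\}\,\mathbf 1[\mathcal L(z,C)\le\mathcal L(X,C)+\varepsilon].$$
Apply Proposition 3.1 to $F(c)=\mathrm{sel}(\bar e(\cdot\mid c))$ and $h(x)=\mathrm{sel}(e(\cdot\mid x))$. It shows that the expectation is at most $2\omega$. ∎

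### 3.4 Limitation

MODEMARK is an existence result. It requires the prompt distribution and the loss, and its key and running time can be exponential in the length of the text. It controls the loss, but it does not preserve the output distribution of a given LLM.

The eraser must also be uncertain about the prompt. This describes a third party who republishes generated text. It does not describe a student who wrote the entire prompt, or an eraser with unlimited access to a quality oracle for that prompt. Limited leakage is tolerated: $\ell$ leaked bits multiply the bound on the winning probability by at most $2^\ell$, because the eraser could have guessed them.

### 3.5 Impossibility Theorem

We now show that a small agreement value is necessary.

**Theorem 3.5 (Impossibility Theorem).** *For every task, $\mathcal N$, $D$, and $\varepsilon$, there is one eraser without the key that wins with slack $\varepsilon$ with probability at least $\omega(D,\varepsilon)-\delta$ against every watermark with loss $D$ and false positive rate $\delta$. The same holds for informed validators.*

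*Proof.* Draw $(F,h)$ from an optimal natural strategy, and output $h(X_K)$. The law of $X_K$ given $C$ is a policy. Hence, with probability at least $\omega$, the output equals $F(C)$ and meets the loss condition. The pair $(F(C),C)$ is independent of $K$, and the strategy is natural. Therefore $F(C)$ is a flagged text with probability at most $\delta$. ∎

**Corollary 3.6 (Characterization).** *For a sequence of pass/fail tasks with $n\to\infty$ and any sets $\mathcal N$, the following are equivalent.*

1. *The agreement value is $e^{-\Omega(n)}$.*
2. *Some always correct watermark has false positive rate $e^{-\Omega(n)}$, and erasers without the key win with probability $e^{-\Omega(n)}$.*
3. *Some always correct watermark has false positive rate $e^{-\Omega(n)}$, and keyed erasers win with probability $e^{-\Omega(n)}$.*

*Under $\mathcal N_{\rm all}$, the equivalence persists if the validator in (2) is informed.*

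*Proof.* Theorem 3.3 gives (1)⇒(3), and (3)⇒(2) is immediate. Theorem 3.5 gives (2)⇒(1). ∎

For real-valued losses, the same argument turns a watermark as in (2), with loss $D$ and slack $\varepsilon$, into one as in (3), with loss $D+\varepsilon$ and slack $\Omega(\varepsilon)$.

The criterion is explicit for long answers made of independent parts. The *scope* of a text is the set of prompts for which it is correct. A scope is *maximal* if no scope strictly contains it. In the *$N$-fold task*, $N$ independent prompts must all be answered correctly.

**Corollary 3.7.** *Fix a pass/fail task, and use $\mathcal N_{\rm all}$. If two distinct maximal scopes intersect, then the $N$-fold tasks satisfy the conditions of Corollary 3.6. Otherwise, for every $N$, one eraser wins with probability at least $1-\delta$ against every always correct watermark of false positive rate $\delta$.*

*Proof.* Suppose that the maximal scopes are disjoint. Choose one representative text for each. Both a prompt and any correct answer to it determine the maximal scope that contains the prompt. The players name its representative in each coordinate, so $\omega=1$, and Theorem 3.5 applies.

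Suppose that two distinct maximal scopes share a prompt $c$. Let $P$ be uniform on the correct answers. If a deterministic pair $(F,h)$ always agreed, then $F$ would be constant on each scope. The text $F(c)$ would then be correct on the union of the two scopes, contradicting maximality. Thus $P$ defines a finite two-prover game of value less than one. The parallel repetition theorem (Raz, 1998) states that the $N$-fold repetition of such a game has value $e^{-\Omega(N)}$. This value bounds the agreement value of the $N$-fold task, whose $n$ is proportional to $N$. ∎

**Counterexample.** In view of Proposition 3.4, one might expect that $\sigma^2/n$ in Theorem 3.3 can be replaced by $\sigma$. This is false when the validator does not know the prompt.

**Theorem 3.8.** *Let $\mathcal N=\mathcal N_{\rm all}$. For every integer $m\ge2$ and prime power $q\ge m$, there is a pass/fail task with*
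$$n=\Theta(m^2\log q),\qquad q^{-m}\le\omega\le2q^{-m},$$
*where the implied constants are absolute. In this task, one eraser without the key wins with probability at least $1/(4q)$ against every always correct watermark of false positive rate at most $1/(12m)$.*

The proof is in Appendix B. Here $\sigma=\log(1/\omega)$ satisfies $\sigma^2/n=\Theta(\log q)$. For every watermark, either the false positive rate or the winning probability is therefore at least $1/(12q)=e^{-O(\sigma^2/n)}$. As $m$ ranges from $q$ down to $2$, these tasks cover every order of $\sigma$ from $\sqrt{n\log n}$ to $n$.

**Remark (Implications).** These results have three consequences for pass/fail tasks.

First, the multimodality that matters is the absence of a canonical answer that can be recovered from any other answer. Diversity alone gives no protection.

Second, at exponential security, the secrecy of the prompt can replace the secrecy of the key. A keyed eraser can simulate detector queries and watermarked samples for independent prompts, so neither helps against MODEMARK.

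Third, erasure with near certainty requires a substantial agreement value. If $n$ is large and $\omega\le n^{-32}$, apply part 2 of Theorem 3.3 with $\sigma=32\log n$. It gives a watermark of false positive rate $2n^{-4}$ against which no eraser without the key wins with probability above $1-1/n$.

## 4 Related Work

Impossibility results rest on different assumptions. Sato et al. (2023) use closeness in a metric, and Zhao et al. (2024) use closeness of images in Euclidean distance. Zhang et al. (2024) use a quality oracle and a mixing perturbation oracle. Francati et al. (2025) find the exact threshold for independent symbol corruption. These theorems do not say whether a task has an unbreakable watermark when their assumptions fail. Our condition is both necessary and sufficient at exponential security, in the model where the prompt is hidden.

On the constructive side, we borrow green sets from Kirchenbauer et al. (2023), and selection by exponential variables from Aaronson (2023) and Kuditipudi et al. (2024). Semantic watermarks resist changes that preserve a supplied embedding (Hou et al., 2024; Yossef et al., 2026). Yossef et al. also argue informally that an attacker cannot tell which parts of the meaning were requested by the prompt. Christ et al. (2024b) derive unremovability from Gaussian uncertainty about model weights. Our guarantee holds against all rewritings and needs no embedding or parametric prior.

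In information hiding, the prompt corresponds to the host signal. Moulin & O'Sullivan (2003) and Merhav & Sabbag (2008) study memoryless hosts with additive distortions. Liu & Li (2026) prove one-shot achievability bounds for general hosts and attack classes, using the Poisson matching lemma and a covering argument. Our comparison of $b_X(W)$ with $a_C(W)$ is in the tradition of Gelfand & Pinsker (1980), and program (1) is an $L^p$ analogue of the dual of the rate–distortion problem (Berger, 1971). The new step is to use this program to construct, for an arbitrary task, an auxiliary variable that controls every attack.

Finally, the agreement game is related to the common information of Gács & Körner (1973). Our players need not produce randomness, but their common output must solve the task.

## 5 Conclusion

We answered the question of Sato et al. (2023) about multimodal tasks for unbounded erasers that do not know the prompt, at the level of exponential security. A sequence of finite pass/fail tasks admits such watermarks exactly when its agreement value is exponentially small, and the key can then be public. Below this level, the exponent of MODEMARK is optimal in the worst case, up to a constant. It remains open which tasks allow the same guarantees in polynomial time.

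## References

- S. Aaronson. Watermarking of large language models. Talk at the Simons Institute, 2023.
- T. Berger. *Rate Distortion Theory*. Prentice-Hall, 1971.
- M. Christ and S. Gunn. Pseudorandom error-correcting codes. CRYPTO, 2024.
- M. Christ, S. Gunn, and O. Zamir. Undetectable watermarks for language models. COLT, 2024a.
- M. Christ, S. Gunn, T. Malkin, and M. Raykova. Provably robust watermarks for open-source language models. arXiv:2410.18861, 2024b.
- Y. Dodis and A. Smith. Correcting errors without leaking partial information. STOC, 2005.
- D. Francati, Y. N. Goonatilake, S. Pawar, D. Venturi, and G. Ateniese. The coding limits of robust watermarking for generative models. arXiv:2509.10577, 2025.
- P. Gács and J. Körner. Common information is far less than mutual information. *Problems of Control and Information Theory*, 1973.
- S. I. Gelfand and M. S. Pinsker. Coding for channel with random parameters. *Problems of Control and Information Theory*, 1980.
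- A. B. Hou et al. SemStamp: A semantic watermark with paraphrastic robustness for text generation. NAACL, 2024.
- J. Kirchenbauer et al. A watermark for large language models. ICML, 2023.
- J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *Journal of the ACM*, 2002.
- R. Kuditipudi, J. Thickstun, T. Hashimoto, and P. Liang. Robust distortion-free watermarks for language models. *TMLR*, 2024.
- C. T. Li and V. Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Transactions on Information Theory*, 2021.
- Y. Liu and C. T. Li. One-shot information hiding and compound wiretap channels. arXiv:2609.22439, 2026.
- N. Merhav and E. Sabbag. Optimal watermark embedding and detection strategies under limited detection resources. *IEEE Transactions on Information Theory*, 2008.
- P. Moulin and J. A. O'Sullivan. Information-theoretic analysis of information hiding. *IEEE Transactions on Information Theory*, 2003.
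- R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 1998.
- R. Sato, Y. Takezawa, H. Bao, K. Niwa, and M. Yamada. Embarrassingly simple text watermarks. arXiv:2310.08920, 2023.
- A. Yossef, O. Patashnik, and O. Zamir. Distortion-free semantic watermarks for black-box generative models. arXiv:2611.23208, 2026.
- H. Zhang, B. L. Edelman, D. Francati, D. Venturi, G. Ateniese, and B. Barak. Watermarks in the sand: Impossibility of strong watermarking for generative models. ICML, 2024. arXiv:2311.04378.
- X. Zhao et al. Invisible image watermarks are provably removable using generative AI. NeurIPS, 2024.

## A Proof of Theorem 3.3

We use the parameters of Section 3.2. The first lemma provides the draft.

**Lemma A.1.** *There are a policy $P$ and a set $B\subset\mathcal X$ with the following properties. Every $\mu\in\mathcal N$ has $\mu(B)\le e^{-s}$. Every strategy, natural or not, in which $F$ never takes a value in $B$ agrees under $P$ with probability at most $2e^{-7s}$.*

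*Proof.* For a strategy $S$, a distribution $\mu\in\mathcal N$, a policy $P$, and a function $\varphi\colon\mathcal X\to[0,1]$ extended by $\varphi(\bot)=0$, let
$$\Phi(S,\mu;P,\varphi)=\Pr[\text{agree}]-\mathbb E\varphi(F(C))+\sum_z\mu(z)\varphi(z).$$

Fix $(S,\mu)$, and write $f(z)=\Pr[F(C)=z]$. The minimum over $\varphi$ of the last two terms is $-\sum_z(f(z)-\mu(z))_+$. Modify $S$ so that each output $z$ of $F$ with $f(z)>\mu(z)$ is replaced by $\bot$ with probability $1-\mu(z)/f(z)$. The modified strategy is natural. Under every policy, its agreement probability is lower by at most $\sum_z(f(z)-\mu(z))_+$. Hence $\min_{P,\varphi}\Phi\le\omega\le e^{-8s}$.

The function $\Phi$ is affine in $(S,\mu)$ and affine in $(P,\varphi)$, and both domains are compact and convex. By the minimax theorem, one pair $(P,\varphi)$ satisfies $\Phi\le e^{-8s}$ for all $(S,\mu)$.

Let $B=\{z:\varphi(z)>e^{-7s}\}$. Taking $F\equiv\bot$ gives $\sum_z\mu(z)\varphi(z)\le e^{-8s}$, so $\mu(B)\le e^{-s}$. If $F$ avoids $B$, then
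$$\Pr[\text{agree}]\le e^{-8s}+\mathbb E\varphi(F(C))\le2e^{-7s}.\qquad∎$$

The next lemma is the core of the proof. In (4), the measure $\rho_z$ depends only on $z$, so the validator can use it without knowing which text was rewritten.

**Lemma A.2.** *Program (1) has a solution and multipliers $\nu\geq0$ for which (2) defines a random variable $W$. For $w\notin B$,*
$$b_x(w)=\nu(w)\psi_w(x)^p,\qquad\Pr[W=w]=\nu(w).\tag{3}$$
*For all $w,z\notin B$ and every set $T$ of drafts,*
$$\Pr[W=w,\ X\in T,\ \mathcal L(z,C)\le\mathcal L(w,C)+\Delta]\le\nu(w)\,\gamma^{-1}\rho_z(T)^{1/p}.\tag{4}$$
*For every map $\mathtt{Erase}\colon\mathcal X\to\mathcal X$, the text $Z=\mathtt{Erase}(X)$ satisfies*
$$\Pr[W=\bot,\ Z\notin B,\ \mathcal L(Z,C)\le\mathcal L(X,C)+\Delta]\le e^{-s}.\tag{5}$$

*Proof.* The constraints of (1) are convex and differentiable, and a small constant $\lambda$ satisfies them strictly. The objective is concave. The weights are bounded above, and the objective tends to $-\infty$ if a weight tends to zero. Thus the maximum is attained, and the Karush–Kuhn–Tucker conditions hold.

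Write the constraint for $w$ as $(\mathbb E[\psi_w(X)^p]-1)/p\le0$, and call its multiplier $\nu(w)$. Differentiate in $\lambda(c,x)$ and divide by $\Pr[C=c,X=x]$. This gives
$$\frac1{\lambda(c,x)}\ \ge\ \sum_{w\notin B}\nu(w)\kappa_w(c,x)\psi_w(x)^{p-1},$$
with equality unless $\lambda(c,x)=\Lambda$. Hence the probabilities in (2) sum to at most one, and $W=\bot$ implies $\lambda(C,X)=\Lambda$.

Averaging (2) over $C$ given $X=x$ gives the first identity in (3). By complementary slackness, $\mathbb E[\psi_w(X)^p]=1$ whenever $\nu(w)>0$. This gives the second identity.

To prove (4), assume $\nu(w)>0$. The left side of (4), divided by $\nu(w)$, equals
$$\begin{aligned}
&\mathbb E\big[\mathbf 1[X\in T]\,\mathbf 1[\mathcal L(z,C)\le\mathcal L(w,C)+\Delta]\,\lambda(C,X)\kappa_w(C,X)\psi_w(X)^{p-1}\big]\\
&\quad\stackrel{(a)}{\le}\gamma^{-1}\,\mathbb E\big[\mathbf 1[X\in T]\,\lambda(C,X)\kappa_z(C,X)\psi_w(X)^{p-1}\big]\\
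&\quad\stackrel{(b)}{=}\gamma^{-1}\,\mathbb E\big[\mathbf 1[X\in T]\,\psi_z(X)\psi_w(X)^{p-1}\big]\\
&\quad\stackrel{(c)}{\le}\gamma^{-1}\rho_z(T)^{1/p}.
\end{aligned}$$
In (a), the loss condition implies $\kappa_w\le e^{\beta\Delta}\kappa_z$. In (b), we condition on $X$. Step (c) is Hölder's inequality together with $\mathbb E[\psi_w(X)^p]=1$.

On the event in (5), we have $\lambda(C,X)\kappa_Z(C,X)\ge\Lambda\gamma$. The constraint for any $z\notin B$ implies $\psi_z(x)\le\Pr[X=x]^{-1/p}$. By Markov's inequality and concavity, the probability in (5) is at most
$$\frac{\mathbb E[\mathbf 1[Z\notin B]\,\psi_Z(X)]}{\Lambda\gamma}\le\frac{\sum_x\Pr[X=x]^{1-1/p}}{\Lambda\gamma}\le\frac{e^{n/p}}{\Lambda\gamma}=e^{s+s/p-5s/2}\le e^{-s}.\qquad∎$$

Call $(C,X,W)$ *bad* if $W\ne\bot$ and either
$$\mathcal L(W,C)>\mathcal L(X,C)+\varepsilon\qquad\text{or}\qquad b_X(W)<ne^{3s}a_C(W).$$

**Lemma A.3.** *The triple is bad with probability at most $(2+4n)e^{-s}$.*

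*Proof.* By (3), the event that $W\ne\bot$ and $\psi_W(X)^p<e^{-s}$ has probability at most $e^{-s}\sum_w\nu(w)\le e^{-s}$. We discard this event. For the remaining triples, (2) and (3) give
$$\Pr[W=w\mid c,x]=\frac{\lambda(c,x)\kappa_w(c,x)}{\psi_w(x)}\,b_x(w)\le e^{3s}\kappa_w(c,x)\,b_x(w),\tag{6}$$
because $\Lambda e^{s/p}\le e^{3s}$.

If $\mathcal L(w,c)>\mathcal L(x,c)+\varepsilon$, then $\kappa_w(c,x)\le e^{-4s}$. By (6), such triples have total probability at most $e^{-s}$.

Every other bad triple satisfies $b_x(w)\le ne^{3s}\min\{a_c(w),b_x(w)\}$. By (6), their total probability is at most
$$ne^{6s}\,\mathbb E\sum_w\min\{a_C(w),b_X(w)\}\,\mathbf 1[\mathcal L(w,C)\le\mathcal L(X,C)+\varepsilon].\tag{7}$$
Consider the strategy $F(c)=\mathrm{sel}(a_c)$ and $h(x)=\mathrm{sel}(b_x)$, with exponential variables independent of $(C,X)$. If $b_x=0$, let $h(x)$ be any text. The function $F$ avoids $B$. By Proposition 3.1 and Lemma A.1, the expectation in (7) is at most $4e^{-7s}$. So (7) is at most $4ne^{-s}$. ∎

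*Proof of Theorem 3.3.* The generator has loss $D+\varepsilon$ by construction.

**False positives.** For each draft $x$, a union bound gives
$$\Pr[x\in T_K]\le e^{-3s}\sum_wb_x(w)\le e^{-3s}.$$
Thus $\mathbb E\rho_z(T_K)\le e^{-3s}$ for each $z\notin B$, and such a $z$ is flagged with probability at most $e^{-s}$. Since $\mu(B)\le e^{-s}$ for all $\mu\in\mathcal N$, the false positive rate is at most $2e^{-s}$.

**A coupling.** We realize $(C,X,W)$ together with the key. If the generator draws $W'=\bot$, set $(X,W)=(X',\bot)$. Otherwise, set $W=\mathrm{sel}(a_C)$, and draw $X$ with fresh randomness from its conditional law given $(C,W)$ in Step 3. Averaged over the key, $(C,X,W)$ has exactly the law of Step 3. Moreover, $\Pr[C=c,X=x,W=\bot\mid K]$ does not depend on $K$.

Fix the eraser's randomness. For each key, the eraser is then a map on texts. We set aside three events.

- $W=\bot$ and the eraser wins. An unflagged text lies outside $B$, so (5), applied for each key, bounds this probability by $e^{-s}$.
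- The triple is bad. Lemma A.3 bounds this probability by $(2+4n)e^{-s}$.
- $W\ne\bot$ and $\xi_W>n\,a_C(W)$. The minimum of $\xi_w/a_c(w)$ is exponential with mean one, so this probability is at most $e^{-n}\le e^{-s}$.

Their total probability is at most $8ne^{-s}$. Let $G_w$ be the event that $W=w$, the eraser wins, and none of the three events occurs. Let $z_w$ be the eraser's output on $w$. On $G_w$, the watermarked text is $w$, and
$$\xi_w\le n\,a_C(w)\le e^{-3s}b_X(w),\qquad z_w\notin B,\qquad\rho_{z_w}(T_K)<e^{-2s},\qquad\mathcal L(z_w,C)\le\mathcal L(w,C)+\Delta.\tag{8}$$
In particular, $X\in T_K$. It remains to bound $\sum_w\Pr[G_w]$ over the texts $w$ with $\nu(w)>0$. We will use the identity $\gamma^{-1}(e^{-2s})^{1/p}=\gamma$.

**Keyed erasers.** Since $\mathbf 1[\xi_w\le na_c(w)]\le na_c(w)/\xi_w$, the coupling satisfies
$$\Pr[C=c,X=x,W=w,\ \xi_w\le na_c(w)\mid K]\le\frac n{\xi_w}\Pr[C=c,X=x,W=w].$$
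The probability on the right is taken under the law of Step 3. Given $K$, both $z_w$ and $T_K$ are fixed, and $G_w$ is impossible if $z_w$ is flagged. Otherwise, we sum over the pairs $(c,x)$ allowed by (8) and apply (4) with $T=T_K$. In either case,
$$\Pr[G_w\mid K]\le\min\{1,\ \alpha\nu(w)/\xi_w\},\qquad\text{where }\alpha=n\gamma.$$

We may assume $\alpha\le1$, since the claim is trivial otherwise. For $0<t\le1$, splitting the integral at $t$ and $1$ gives $\mathbb E\min\{1,t/\xi_w\}\le t(2+\log(1/t))$. A subprobability vector on $\mathcal X$ satisfies $\sum_w\nu(w)\log(1/\nu(w))\le n+1$. Also, $\log(1/\alpha)\le s/p\le n$. Therefore
$$\sum_w\Pr[G_w]\le\alpha\big(3+n+\log(1/\alpha)\big)\le5n^2\gamma.$$
Since $e^{-s}\le\gamma$, the winning probability is at most $5n^2\gamma+8ne^{-s}\le13n^2\gamma$.

**Erasers without the key.** Now $z_w$ does not depend on $K$, and we may assume $z_w\notin B$. Define
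$$H_w(x)=\{x':b_{x'}(w)\ge b_x(w)\},\qquad T_w^*=\{x:\rho_{z_w}(H_w(x))<e^{-2s}\}.$$
These sets do not depend on $K$. If $T_w^*$ is nonempty, it is contained in $H_w(x_0)$, where $x_0\in T_w^*$ minimizes $b_x(w)$. Hence $\rho_{z_w}(T_w^*)<e^{-2s}$.

On $G_w$, the first part of (8) gives $H_w(X)\subset T_K$. The third part then gives $X\in T_w^*$. By (4), $\Pr[G_w]\le\nu(w)\gamma$. Summing over $w$ bounds the winning probability by $\gamma+8ne^{-s}$. ∎

## B Proof of Theorem 3.8

We build a task with $m+1$ levels of answers. Moving up one level requires guessing one symbol of the prompt, and it masks the watermark. Agreement, in contrast, is as hard as guessing all $m$ symbols. The masks come from the following lemma, which is similar in spirit to the crooked leftover hash lemma of Dodis & Smith (2005).

**Lemma B.1.** *Suppose $2^d\ge8(\ell+\log(16m))$, and let $|\mathcal U|=128m^22^{\ell+d}$. There is a map $\Gamma\colon\mathcal U\times\{0,1\}^d\to\{0,1\}^\ell$ with the following property. For every $A\subset\{0,1\}^{d+\ell}$ of density at most $1/4$, all but a $1/(8m)$ fraction of $u\in\mathcal U$ satisfy*
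$$\Pr_{r\in\{0,1\}^d}\big[(r,\,y\oplus\Gamma(u,r))\in A\big]\le\tfrac12\quad\text{for every }y\in\{0,1\}^\ell.\tag{9}$$

*Proof.* Choose $\Gamma$ uniformly at random, and fix $A$. For fixed $u$ and $y$, the probability in (9) is an average of $2^d$ independent indicators, and its mean is at most $1/4$. By Hoeffding's inequality and a union bound over $y$, a given $u$ violates (9) with probability at most $2^\ell e^{-2^d/8}\le1/(16m)$.

These violations are independent over $u$. By Hoeffding's inequality again, their fraction exceeds $1/(8m)$ with probability at most $\exp(-|\mathcal U|/(128m^2))=\exp(-2^{\ell+d})$. There are at most $2^{2^{\ell+d}}$ sets $A$, so some $\Gamma$ works for all of them. ∎

*Proof of Theorem 3.8.*

**The task.** Put
$$Q=q^m,\qquad d=\lceil10\log_2q\rceil,\qquad\ell_0=\lceil\log_2(2Q^2)\rceil,\qquad\ell_i=\ell_0+id.$$
Encode the $Q^2+Q$ lines of $\mathbb F_Q^2$ by distinct strings of length $\ell_0$. Since $m\le q$, we have $8(\ell_i+\log(16m))\le120q^2\le2^d$ for $i\le m$. For $1\le i\le m-1$, let $(\mathcal U_i,\Gamma_i)$ be given by Lemma B.1 with $\ell=\ell_{i-1}$.

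The prompt is
$$C=(v;\ u_1,\dots,u_{m-1};\ t_1,\dots,t_m).$$
Its components are independent and uniform, with $v\in\mathbb F_Q^2$, $u_i\in\mathcal U_i$, and $t_i\in\{1,\dots,q\}$.

A text of level $i\in\{0,\dots,m-1\}$ lists values for $t_1,\dots,t_i$ and $u_{i+1},\dots,u_{m-1}$, together with a *payload* in $\{0,1\}^{\ell_i}$. A text of level $m$ lists only values for $t_1,\dots,t_m$.

Payloads are decoded recursively, using the $u_i$ of the prompt. At level $0$, a payload decodes to the line that it encodes, if there is one. At level $i\ge1$, the payload $(r,y)$ decodes in the same way as the level-$(i-1)$ payload $y\oplus\Gamma_i(u_i,r)$.

A text is correct if all its listed values match the prompt and, when its level is below $m$, its payload decodes to a line through $v$. Each $\ell_i$ and each $\log|\mathcal U_i|$ is $\Theta(m\log q)$. Hence $n=\Theta(m^2\log q)$.

**The agreement value.** The first player can name the correct text of level $m$ while the second guesses it. Thus $\omega\ge1/Q$.

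For the upper bound, let $X$ be the correct text of level $0$ with a uniform line through $v$. Given $X$, the point $v$ is uniform on this line, and $(t_1,\dots,t_m)$ is uniform. All the $u_i$ are determined by $X$, and so is the decoding of every payload. Fix $(F,h)$.

- If $h(X)$ has level $m$, or does not decode to the line of $X$, then it is correct with conditional probability at most $1/Q$.
- Otherwise, agreement requires $F(C)$ to decode to the line of $X$. Given $C$, this event has probability at most $1/(Q+1)$.

Hence $\omega\le2/Q$.

**The eraser.** On a text of level $i\le m-2$ with payload $y$, the eraser guesses $t_{i+1}$ uniformly and draws a uniform $r\in\{0,1\}^d$. It appends the guess, drops $u_{i+1}$, and outputs the text of level $i+1$ with payload $(r,\,y\oplus\Gamma_{i+1}(u_{i+1},r))$. On level $m-1$, it guesses $t_m$ and outputs a text of level $m$. It leaves a text of level $m$ unchanged. If the input is correct and the guess is right, the output is correct.

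Take an always correct watermark with false positive rate $\delta\le1/(12m)$. For $1\le i\le m-1$, consider the texts of level $i$ whose listed values match the prompt. Let $A_i$ be the set of payloads for which such a text is flagged. This set is determined by $K$, the $t_j$, and $u_{i+1},\dots,u_{m-1}$, so it is independent of $u_i$. Its expected density is at most $\delta$. By Markov's inequality and Lemma B.1, $u_i$ satisfies (9) for $A_i$ except with probability $4\delta+1/(8m)$.

Let $G$ be the event that this holds for all $i$ and that the correct text of level $m$ is unflagged. The event $G$ depends only on $(C,K)$, and
$$\Pr[G]\ge1-4m\delta-\tfrac18\ge\tfrac12.$$
On $G$, condition on any correct watermarked text. If it has level $m$, the eraser wins. Otherwise, the guess is right with probability $1/q$. Given a right guess, the output is unflagged with probability at least $1/2$. For outputs below level $m$, this follows because (9) holds for every payload, and for outputs of level $m$, it is part of $G$. The eraser therefore wins with probability at least $1/(4q)$. ∎
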